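# Gaussian Process Learning Curves Beyond the Equivalent Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equivalent kernel predicts the learning curve of Gaussian process regression by replacing the training inputs with a continuum. We determine how far this prediction extends when the inputs form a Poisson process of density $\rho$ in $\mathbb R^D$ and the noise may be small or zero. For every isotropic kernel with a decreasing spectrum it is correct to within a kernel-independent factor, provided the pass band fills at most a fixed fraction $\theta<\theta_D$ of the Nyquist volume. The sharp values are $\theta_D=1$ for $D\ge2$ and $\theta_1=4/\pi-1$. For the squared exponential kernel we also find the exponential rate of the learning curve at every noise level. On the line, the noise-free error is $\exp[-(\pi^2/2-4+o(1))\rho^2\ell^2]$. Without noise, random inputs therefore give a worse exponent than a regular grid on the line, but a better one than every lattice in higher dimensions.

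## 1 Introduction

Suppose that a function is drawn from a zero-mean stationary Gaussian process (GP) on $\mathbb R^D$, with covariance $k(x)=\int S(s)e^{2\pi i s\cdot x}ds$. It is observed, with independent Gaussian noise of variance $\sigma^2\ge0$, at the points $X=\{x_j\}$ of a Poisson process of density $\rho$. Let $v$ be the posterior variance at the origin. The *learning curve* is the average mean squared error $\bar\epsilon=\mathbb Ev$, as a function of $\rho$.

Sollich and Williams [1] studied this problem using Silverman's *equivalent kernel* (EK) [2], whose Fourier transform is $S/(S+\sigma^2/\rho)$. It gives the approximation

$$\bar\epsilon_{\rm B}=\int\frac{S(s)\,\sigma^2/\rho}{S(s)+\sigma^2/\rho}\,ds, \tag{1}$$

which is the continuum form of the lower bound of Opper and Vivarelli [3]. For the squared exponential (SE) kernel $e^{-|x|^2/2\ell^2}$, they showed that the EK approaches an ideal low-pass filter. Equation (1) cannot always be accurate, since it vanishes at $\sigma=0$. Using the EK as a smoother gives an upper bound on $\bar\epsilon$, but this exceeds (1) by a factor of about $1+k(0)/\sigma^2$, and [1] leaves the search for useful upper bounds to future work. We ask when (1) is correct, and what replaces it otherwise.

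Further approximations and bounds are given in [4, 5, 6]. Rigorous asymptotics are known when the noise variance grows with the sample size [7], and for power-law spectra [8]. On bounded domains, see [9] for recent bounds on the SE posterior variance. General results on least squares with independent inputs require logarithmic oversampling [10, 11]. This can be reduced to a constant by selecting the inputs [12, 13], a freedom which we do not have. Deterministic sampling theorems do not apply either, because a Poisson set is almost surely not a stable sampling set for band-limited functions [14]. The associated random Vandermonde matrices are studied in [15, 16]. To our knowledge, neither the thresholds nor the learning-curve exponents below appear in this literature.

Section 2 states the results. Section 3 solves the one-dimensional SE problem, and section 4 treats general kernels and dimensions. In section 5 we compare random inputs with regular grids.

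## 2 Learning Curves and the Equivalent Kernel

We use two standard dual expressions for the posterior variance:

$$v=\inf_{h\in\ell^1}\Big\{\int S(s)\Big|1-\sum_jh_je^{2\pi is\cdot x_j}\Big|^2ds+\sigma^2\sum_jh_j^2\Big\}, \tag{2}$$

$$v=\sup_f\frac{|f(0)|^2}{\|f\|_{\mathcal H}^2+\sigma^{-2}\sum_j|f(x_j)|^2},\qquad \|f\|^2_{\mathcal H}=\int\frac{|\tilde f(s)|^2}{S(s)}ds. \tag{3}$$

In (3), $f$ may be real or complex. For $\sigma=0$ it must vanish on $X$, and the sum is omitted.

Let $\kappa_D$ be the volume of the unit ball. Define the *Nyquist radius* $s_N$ by $\kappa_Ds_N^D=\rho$, and the spectral tail by $T(r)=\int_{|s|>r}S(s)ds$. When $S$ is a non-increasing function of $|s|$, the cutoff $s_c$ of the EK is the radius of the ball $\{S>\sigma^2/\rho\}$. Finally, put

$$\gamma(\phi)=\cos2\phi+\frac4\pi\sin\phi-\frac2\pi\sin2\phi\,\log\cot\frac\phi2,\qquad 0<\phi<\pi .$$

We will see that $\gamma$ is symmetric about $\pi/2$, and falls from $1$ at the endpoints to $4/\pi-1$ at the centre.

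**Theorem 1** *For the SE kernel with fixed $\ell$, as $\rho\to\infty$ and uniformly in $0\le\sigma\le1$,*

$$\log\bar\epsilon\sim\log\big[S(s_N)+\sigma^2/\rho\big]\qquad(D\ge2),$$

$$\log\bar\epsilon\sim\frac1\pi\int_0^\pi\log\big[S(\gamma(\phi)s_N)+\sigma^2/\rho\big]\,d\phi\qquad(D=1).$$

*In particular, $\log\bar\epsilon\sim-(\pi^2/2-4)\rho^2\ell^2$ when $D=1$ and $\sigma=0$.*

The second result is non-asymptotic. Set $\theta_1=4/\pi-1$, and $\theta_D=1$ for $D\ge2$.

**Theorem 2** *Let $0<\theta<\theta_D$. There is a constant $C$, depending only on $\theta$ and $D$, such that for every integrable spectrum that is non-increasing in $|s|$, every $\rho>0$ and every $\sigma\ge0$,*

$$\max\{\bar\epsilon_{\rm B},\,T(s_N)\}\;\le\;\bar\epsilon\;\le\;C\big[\bar\epsilon_{\rm B}+T(\theta^{1/D}s_N)\big]. \tag{4}$$

*For $\theta>\theta_D$ no such constant exists, even for the SE kernel alone.*

This covers all superpositions of SE kernels, including the Matérn and rational quadratic families. To interpret it, note that

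$$2\bar\epsilon_{\rm B}\ge\int\min(S,\sigma^2/\rho)\,ds=\sigma^2\kappa_Ds_c^D/\rho+T(s_c). \tag{5}$$

Hence $\bar\epsilon_{\rm B}\le\bar\epsilon\le3C\bar\epsilon_{\rm B}$ whenever $\kappa_Ds_c^D\le\theta\rho$. For $D\ge2$, the EK thus gives the right order as soon as the input density exceeds the volume of its pass band by a fixed margin. On the line, the density must be more than $\pi/(4-\pi)\approx3.66$ times that volume.

The lower bound in (4) is essentially known [3, 17]. We include a proof for the infinite domain.

**Proposition 1** *The lower bound in (4) holds for every stationary input process of density $\rho$.*

Proof: For $\sigma>0$, take $f$ to be the EK in (3). Jensen's inequality gives $\bar\epsilon\ge f(0)^2/(\|f\|_{\mathcal H}^2+\rho\sigma^{-2}\|f\|_2^2)=\bar\epsilon_{\rm B}$.

Next let $v_L(x)$ be the posterior variance given the inputs within distance $L$ of $x$, so that $\mathbb Ev_L\downarrow\bar\epsilon$. Let $\lambda_1\ge\lambda_2\ge\dots$ and $e_i$ be the eigenvalues and eigenfunctions of $k$ on a cube $Q$. Conditioning on the $N$ inputs within distance $L$ of $Q$ changes the covariance by rank at most $N$. So for any $\mu\ge0$,

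$$\int_Qv_L\ge\sum_{i>N}\lambda_i\ge\sum_i\min(\lambda_i,\mu)-\mu N .$$

Since $\lambda_i=\int S|\tilde e_i|^2$ and $\sum_i|\tilde e_i|^2\le|Q|$, we have $\sum_i(\lambda_i-\mu)_+\le|Q|\int(S-\mu)_+$. Also $\sum_i\lambda_i=|Q|\int S$. Taking expectations and letting $Q$ and then $L$ grow gives $\bar\epsilon\ge\int\min(S,\mu)-\mu\rho$. At $\mu=S(s_N)$ this equals $T(s_N)$. □

## 3 The Squared Exponential Kernel in One Dimension

Put $t=\rho^2\ell^2$ and measure length in units of $\rho\ell^2$, so that the inputs have density $t$. Functions in $\mathcal H$ are entire. Plancherel's theorem and the Cauchy–Schwarz inequality give

$$\|f\|_{\mathcal H}^2=\frac t\pi\iint|f(x+iy)|^2e^{-2ty^2}dx\,dy,\qquad|f(x+iy)|\le\|f\|_{\mathcal H}\,e^{ty^2}. \tag{6}$$

We compute the exponential rate of all positive moments of $v$, since section 4 needs one of order greater than one. For $q>0$ define

$$y_q(\phi)=\int_0^\infty e^{-2q\lambda}\,\frac{\cosh\lambda\,\sin\phi}{\sinh^2\lambda+\sin^2\phi}\,d\lambda,\qquad
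\Lambda_q(\tau)=\frac2\pi\int_0^\pi\min\{y_q(\phi)^2,\tau\}\,d\phi. \tag{7}$$

**Proposition 2** *Let $q>0$, $0<\tau\le\infty$ and $\sigma=e^{-\tau t}$. Then $t^{-1}\log\mathbb Ev^q\to-q\Lambda_q(\tau)$ as $t\to\infty$.*

The proof weighs the probability of a sparsely sampled region against the size of a function that can hide in it. It is related to the constrained potential theory of discrete orthogonal polynomials [18], and uses the comb maps surveyed in [19]. We use standard facts about Green functions and subharmonic functions [20]. We also need Remez's inequality [21]: if $p$ is a polynomial of degree at most $d$ and $A$ is a measurable subset of an interval $J$, then $\max_J|p|\le(4|J|/|A|)^d\sup_A|p|$.

### 3.1 A conformal map

In the unit disc let

$$Z(w)=\sum_{n\ \rm odd}\frac{2w^n}{n+2q}.$$

This differs from $\log\frac{1+w}{1-w}$ by an absolutely convergent series. On the upper semicircle, $Z(e^{i\phi})=\int_0^\infty e^{-2q\lambda}d\lambda/\sinh(\lambda-i\phi)$. Its imaginary part is $y_q(\phi)$, and we call its real part $x_q(\phi)$.

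From $wZ'+2qZ=2w/(1-w^2)$ we get

$$x_q'=2qy_q-1/\sin\phi,\qquad y_q'=-2qx_q .$$

The fraction in (7) is less than $1/\sin\phi$, because $(\cosh\lambda-1)\sin^2\phi<\sinh^2\lambda$. Hence $x_q'<0$. As $x_q(\pi/2)=0$, the function $y_q$ decreases strictly on $(0,\pi/2)$. It is symmetric about $\pi/2$.

For $q=1$ we have $Z=w^{-2}\log\frac{1+w}{1-w}-2/w$, so that $y_1=\frac\pi2\gamma$. By Parseval's identity,

$$\Lambda_1(\infty)=\sum_{n\ \rm odd}\frac4{(n+2)^2}=\frac{\pi^2}2-4 .$$

Suppose that $z(w)=\sum_{n\ \rm odd}a_nw^n$ has real, square-summable coefficients. Termwise integration gives

$$\int_{-1}^1(1-|w|^{2q})\,dz(w)=\sum_{n\ \rm odd}\frac{4q\,a_n}{n+2q}=\frac{4q}\pi\int_0^\pi y_q(\phi)\,{\rm Im}\,z(e^{i\phi})\,d\phi. \tag{8}$$

These formulae already explain the noise-free constant. Take $q=1$, and let $f$ have unit norm and vanish at the inputs $x_j=Z(w_j)$, where $w_j\in(-1,1)$. Jensen's formula for $f\circ Z$, together with (6), gives $|f(0)|^2\le e^{t\Lambda_1(\infty)}\prod_jw_j^2$. By (8), the product has expectation $e^{-2t\Lambda_1(\infty)}$. Thus for $\sigma=0$,

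$$\bar\epsilon\le\exp[-(\pi^2/2-4)\rho^2\ell^2]\quad\text{at every density }\rho .$$

To include noise we need one more description of $y_q$. Let $\Gamma(\lambda,\phi)$ be the bounded harmonic function on $\mathbb R\times(0,\pi)$ that equals $e^{-2q|\lambda|}$ on both edges. It is even in $\lambda$, and the Poisson formula for the strip reads $\Gamma(0,\phi)=\frac2\pi y_q(\phi)$. In particular $y_q<\pi/2$, with limit $\pi/2$ at the endpoints.

For $\lambda\ge0$ put

$$\psi(\lambda)=1-e^{-2q\lambda},\qquad\Psi(\lambda,\phi)=2q\int_0^\lambda\Gamma(\lambda',\phi)\,d\lambda' .$$

Then $\Psi$ is bounded and harmonic on the half-strip, and agrees with the superharmonic function $\psi$ on its boundary. Therefore

$$\Psi\le\psi,\qquad\Psi(0,\phi)=0,\qquad\partial_\lambda\Psi(0,\phi)=\frac{4q}\pi y_q(\phi). \tag{9}$$

### 3.2 The upper bound

With noise, the optimal $f$ in (3) has two options on any stretch of the line. It can oscillate and be small near each input, or it can remain small throughout. The next result handles an arbitrary set $E$ on which it takes the second option.

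**Proposition 3** *Let $\tau<\infty$, and let $E\not\ni0$ be a finite union of non-degenerate compact intervals. There are a number $B$ and a continuous function $G:\mathbb R\to[0,\infty]$, zero on $E$ and bounded by $\log\coth(|x|/2)$, with the following properties.*

*(a) If $F$ is entire, $\log|F|\le b+2ty^2$ on $\mathbb C$, and $\log|F|\le b-2t\tau$ on $E$, then $\log|F(0)|\le b+tB-\sum G(x)$. The sum is over the real zeros of $F$, with multiplicity.*

*(b) $qB-\int\psi(G(x))\,dx\le-q\Lambda_q(\tau)$.*

Proof: Let $\Sigma=\{|{\rm Im}\,\zeta|<1\}$, with upper half $\Sigma^+$. For a set $E'$ of the same type as $E$, let $g$ be the Green function of $\Sigma\setminus E'$ with pole at $0$. Let $\omega$ be the part of harmonic measure at $0$ that is carried by $E'$, so that $\omega(E')<1$.

The Green function of $\Sigma$ with pole at a real point $a$ is $-\log|\tanh\frac\pi4(\zeta-a)|$. We can therefore define a harmonic conjugate $\phi$ on $\Sigma^+$ by

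$$-g+i\phi=\log\tanh\tfrac\pi4\zeta-\int\log\tanh\tfrac\pi4(\zeta-a)\,d\omega(a)+i\pi\,\omega((0,\infty)).$$

The argument $\alpha(\zeta)$ of $\tanh\frac\pi4\zeta$ lies in $(0,\pi)$ and decreases with ${\rm Re}\,\zeta$. Hence

$$\phi(\zeta)=\alpha(\zeta)-\int_{a<0}\alpha(\zeta-a)\,d\omega+\int_{a>0}[\pi-\alpha(\zeta-a)]\,d\omega>0,$$

and symmetrically $\phi<\pi$.

Along the top edge $\zeta=\xi+i$, the inward derivative of $g$ is $-d\phi/d\xi>0$. So $\phi$ maps this edge bijectively onto an interval $I\subset(0,\pi)$. Harmonic measure on each edge is $|d\phi|/2\pi$, and $\omega(E')=1-|I|/\pi$.

Set $y(\xi)=y_q(\phi(\xi+i))$. Let $z$ be analytic in $\Sigma$, with $z(0)=0$ and with bounded imaginary part equal to $\pm y(\xi)$ at $\xi\pm i$. On the real axis $z$ is real, and the Poisson formula gives

$$z'=P*y,\qquad P(\xi)=\tfrac\pi4\,{\rm sech}^2(\pi\xi/2).$$

Since $\int P=1$, we have $y_q(\pi/2)\le z'\le\pi/2$.

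We now choose $E'$ so that $z(E')=E$. List the endpoints of the components of $E$ in order, together with $0$. Consider the sets obtained by keeping $0$ fixed and multiplying each successive gap by a factor in $[2/\pi,\,1/y_q(\pi/2)]$. They form a finite-dimensional cube, which $E'\mapsto z^{-1}(E)$ maps into itself. This map is continuous, because $\omega$ depends weakly continuously on the endpoints of the disjoint non-degenerate intervals. Brouwer's theorem supplies a fixed point. If $E$ is empty, take $E'$ empty.

Define

$$G=g\circ z^{-1},\qquad B=\frac2\pi\Big[\int_Iy_q^2\,d\phi-\tau(\pi-|I|)\Big].$$

The bound on $G$ follows from $g(\xi)\le\log\coth(\pi|\xi|/4)$ and $z'\le\pi/2$. Part (a) is the Poisson–Jensen inequality for the bounded analytic function $F\circ z$ on $\Sigma\setminus E'$.

For (b), let $H$ be the bounded harmonic function on $\Sigma^+$ that equals $\psi(g)$ on the real axis and $0$ on the top edge. Its inward derivative on the top edge is $P*\psi(g)$. By (9) and the maximum principle, $H\ge\Psi(g,\phi)$. Both sides vanish on the top edge, so

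$$P*\psi(g)\ge\frac{4q}\pi\,y\,\Big|\frac{d\phi}{d\xi}\Big| .$$

It follows that

$$\int\psi(G)\,dx=\int\psi(g)\,(P*y)\,d\xi=\int y\,(P*\psi(g))\,d\xi\ge\frac{4q}\pi\int_Iy_q^2\,d\phi .$$

The left side of (b) is thus at most $-\frac{2q}\pi[\int_Iy_q^2+\tau(\pi-|I|)]\le-q\Lambda_q(\tau)$. □

Proof of the upper bound in Proposition 2: We may assume $\tau<\infty$, because $v$ increases with $\sigma$ and $\Lambda_q$ is constant for $\tau\ge\pi^2/4$. By (3) and (6) there is a real entire $f$ with

$$f(0)^2=v,\qquad|f|\le e^{ty^2},\qquad|f(x_j)|\le\sigma .$$

Fix $R$ large, then $\eta$ small, then $\delta$ small, and divide $[-R,R]$ into closed cells of length $\delta$. Let $A=\{x\in\mathbb R:|f(x)|\le\sigma\}$. Call a cell $J$ *quiet* if $|A\cap J|\ge\eta^3\delta$, and let $E$ be the union of the quiet cells.

On any cell, take the Taylor polynomial of $f$ at the midpoint, of degree $d=\lceil(1+\tau)t/\log(1/\delta)\rceil$. By Cauchy's estimate its error on the cell is at most $e^t\delta^d\le\sigma$. For small $\delta$ and large $t$, Remez's inequality then gives

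$$|f|\le3\sigma(4/\eta^3)^d\le\sigma e^{\eta t}\quad\text{on }E .$$

If $0\in E$, this shows that $v\le\sigma^2e^{2\eta t}$. Otherwise Proposition 3(a) applies to $F=f^2-\sigma^2$ with $b=2\eta t$, and we must count the zeros of $F$.

In each cell place $\lfloor\delta t/(\eta+\eta^2)\rfloor$ *slots* of length $\eta/t$, separated by gaps of length $\eta^2/t$. Let $c_i$ be the midpoint of slot $i$, and let $n_i\in\{0,1\}$ indicate whether the slot contains an input. The $n_i$ are independent, with mean $1-e^{-\eta}$.

Suppose that $J$ is not quiet. Each occupied slot in $J$ meets a component of $A\cap J$.

- A component of length $l\ge\eta^2/t$ meets at most $2lt/\eta^2$ slots. Such components account for at most $2\eta\delta t$ slots in $J$.
- A shorter component meets at most one slot. Unless it contains an endpoint of $J$, it supplies two zeros of $F$: its two ends, or a double zero if it is a single point.

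The function $G_R=\min(G,R)$ is uniformly continuous and vanishes on quiet cells. Consequently

$$\sum_{F(x)=0}G(x)\ge2\sum_in_iG_R(c_i)-8R^2\eta t-o(t).$$

The set $E$ is random, but it belongs to a finite list that does not depend on $t$. For each fixed member of this list, independence gives

$$\mathbb E\exp\Big(-2q\sum_in_iG_R(c_i)\Big)\le\exp\Big(-(1-2\eta)\,t\int_{-R}^R\psi(G_R)\,dx+o(t)\Big).$$

Since $G\le\log\coth(|x|/2)$, the last integral is within $o_R(1)$ of $\int\psi(G)$, uniformly in $E$. Sum over the list, and use Proposition 3(b) and $\Lambda_q\le2\tau$. This gives

$$\limsup_{t\to\infty}t^{-1}\log\mathbb Ev^q\le-q\Lambda_q(\tau)+O(R^2\eta)+o_R(1).$$

Let $\eta\to0$ and then $R\to\infty$. □

### 3.3 The lower bound

If $\tau\le y_q(\pi/2)^2$, then $\Lambda_q=2\tau$. In this case the choice $f=k$ in (3) and Markov's inequality give $v\ge\sigma^2e^{-o(t)}$ with probability at least $1/2$, which suffices.

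Otherwise write $I=\{y_q^2<\tau\}=(\beta,\pi-\beta)$, where $\beta=0$ if $\tau\ge\pi^2/4$. We first construct the sparse input profile $m$ and the limiting shape $u$ of $t^{-1}\log|f|$. Let $\iota(m)=m\log m-m+1$ be the Poisson rate function.

**Proposition 4** *There are a symmetric open interval $U$, equal to $\mathbb R$ if $\beta=0$, a continuous $m:U\to[0,1]$, and a Lipschitz subharmonic function $u$ on $\mathbb C$, such that:*

*(a) $u\le\min(y^2,\pi|y|)$ on $\mathbb C$, and $u=-\tau$ on $\mathbb R\setminus U$;*

*(b) the Riesz measure $\Delta u/2\pi$ dominates $m(x)\,dx$ on $U$;*

*(c) $2qu(0)-\int_U\iota(m)\,dx=-q\Lambda_q(\tau)$.*

Proof: Let $z(w)$ be the odd analytic function in the disc, real on the diameter, whose imaginary part is bounded and equals $y_q1_I$ on the upper semicircle.

Traverse the boundary of the upper half-disc anticlockwise. Where ${\rm Im}\,z=0$, the real part increases, because ${\rm Im}\,z>0$ inside. On the arc $I$, the non-negative harmonic function ${\rm Im}(Z-z)$ vanishes, so $\frac d{d\phi}{\rm Re}\,z\le x_q'<0$. At the two ends of this arc ${\rm Im}\,z$ jumps, and ${\rm Re}\,z$ tends logarithmically to $\pm\infty$. By the argument principle, $z$ maps the half-disc conformally onto a region

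$$\mathcal R=\{0<y<b(x)\},\qquad b\le\pi/2,\qquad b(\pm\infty)=y_q(\beta).$$

Put $U=z((-1,1))$ and $m(z(w))=|w|^{2q}$.

Write $w=e^{-\lambda+i\phi}$, and let $\Phi$ be analytic in the half-disc with ${\rm Re}\,\Phi=\pi\Gamma(\lambda,\phi)$. Since $\Gamma$ is even in $\lambda$, we may take $\Phi$ real on the semicircle, where it equals $2y_q$. On the diameter, ${\rm Re}\,\Phi=\pi|w|^{2q}$. Moreover $\Phi$ is continuous on the closed half-disc, because ${\rm Re}\,\Phi$ is the half-plane Poisson integral of the Hölder function $\pi\min(|w|,1/|w|)^{2q}$.

Define a harmonic function $u$ on $\mathcal R$ by $u_y+iu_x=\Phi\circ z^{-1}$. On the upper boundary $\nabla u=(0,2y)$, so we can normalize $u$ to equal $y^2$ there. Extend it as $y^2$ for $b(x)\le y\le\pi/2$, as $\pi y-\pi^2/4$ for $y\ge\pi/2$, and evenly in $y$. The result is Lipschitz, and is $C^1$ and subharmonic off the real axis. Its Riesz density on the axis is $u_y(x,0+)/\pi\ge0$, which equals $m$ on $U$. This proves subharmonicity and (b).

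The bounded harmonic function $u_y-2y$ is non-negative on $\partial\mathcal R$, hence in $\mathcal R$. Integrating downwards from $y=b(x)$ gives $u\le y^2$. Then $u_y\le\pi$ gives $u\le\pi|y|$.

If $\beta>0$, then $u_x=0$ on $\mathbb R\setminus U$. As $|x|\to\infty$ in $\mathcal R$, we have $b\to\sqrt\tau$ and $u_y\to2\sqrt\tau$. The constant value of $u$ on each half-line is therefore $\tau-2\tau=-\tau$. This proves (a).

Finally, the Riesz representation of $u\circ z$ in the disc gives

$$2qu(0)=\frac{2q}\pi\Big[\int_Iy_q^2\,d\phi-\tau(\pi-|I|)\Big]+\int_Um\log m\,dx,$$

where the term in $\tau$ is absent if $\beta=0$. By (8), $\int_U(1-m)\,dx=\frac{4q}\pi\int_Iy_q^2\,d\phi$. Subtracting $\int_U\iota(m)$ proves (c). □

To turn $u$ into an entire function we use a case of the Ohsawa–Takegoshi theorem [22]. For every continuous subharmonic $u_1$ on $\mathbb C$ there is an entire $g$ with

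$$g(0)=e^{u_1(0)},\qquad\iint|g|^2e^{-2u_1}(1+|z|^2)^{-2}\,dx\,dy\le C_0, \tag{10}$$

where $C_0$ is an absolute constant.

Proof of the lower bound in Proposition 2: Fix $\eta$ small, then $R$ large, then $\delta\le\eta$ small. Divide $U\cap[-R,R]$ into cells of length $\delta$, with $0$ as a division point. Consider the event that:

- the two cells adjacent to $0$ are empty;
- every other cell $J$ contains exactly $n_J=\lfloor t\int_Jm\rfloor$ inputs;
- $[-R,R]\setminus U$ contains at most $4Rt$ inputs;
- $\sum_{|x_j|>R}x_j^{-2}\le4t/R$.

These conditions are independent. By Markov's inequality, each of the last two has probability at least $1/2$. By Stirling's formula and the convexity of $\iota\ge0$, the event has probability at least

$$\exp\Big(-t\int_U\iota(m)\,dx-2\eta t-o(t)\Big). \tag{11}$$

On this event, let $p$ be the monic polynomial whose zeros are the inputs in the cells. Let $\mu\le t\,m\,dx$ be proportional to $m\,dx$ on each cell, with mass equal to the number of inputs there.

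Moving a zero within its cell from $x$ increases its logarithmic potential at $z$ by at most $\log(1+\delta/|z-x|)$. Since the central cells are empty, it decreases the potential at $0$ by at most $\log(1+2\delta/|x|)$. Choose $\delta$ so that $2\int_0^R\log(1+2\delta/x)\,dx\le\eta$. Then

$$\log|p(z)|\le\int\log|z-x|\,d\mu+\eta t,\qquad\log|p(0)|\ge\int\log|x|\,d\mu-\eta t .$$

By Proposition 4(b), the function $u_1=tu-\int\log|z-x|\,d\mu$ is subharmonic. Take $g$ from (10) and set

$$f(z)=g(z)\,p(z)\,e^{-3tz^2/R}\prod_{|x_j|>R}(1-z/x_j)\,e^{z/x_j}.$$

Then $|f(0)|\ge e^{t(u(0)-\eta)}$. Using $|(1-\zeta)e^\zeta|\le e^{|\zeta|^2/2}$, we also have

$$|f|\le|g|\,e^{-u_1}\exp\big(t\,[u+\eta+(5y^2-x^2)/R]\big). \tag{12}$$

For large $R$, Proposition 4(a) implies $u-y^2+6y^2/R\le\eta$. So (6), (10) and (12) give $\|f\|_{\mathcal H}^2\le C_R\,te^{4\eta t}$.

The function $f$ vanishes at every input except possibly those in $[-R,R]\setminus U$, a set which is empty when $\sigma=0$. At those inputs $u=-\tau$. The mean value inequality on a disc of radius $1/t$, with (10) and (12), gives $|f(x_j)|^2\le C_R\,t^2\sigma^2e^{2\eta t}$.

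By (3), we conclude that $v\ge e^{t(2u(0)-7\eta)}$ on the event, for large $t$. Combine this with (11) and Proposition 4(c), and let $\eta\to0$. □

## 4 Other Kernels and Higher Dimensions

We now construct weights on the actual inputs which, like the limiting EK of [1], pass all low frequencies unchanged.

**Proposition 5** *Let $\rho=1$, and let $\Omega$ be the centred ball of volume $\theta<\theta_D$. There is a random variable $V$ with $\mathbb EV^2<\infty$ such that, almost surely, some real weights satisfy*

$$\sum_j|h_j|\le V,\qquad\sum_jh_je^{2\pi is\cdot x_j}=1\quad(s\in\Omega).$$

Write $PW(\Omega)$ for the real $L^2$ functions with spectrum in $\Omega$, and put $\|f\|_*=\sup_x|f(x)|/(1+|x|)^D$. The main step is to find events $\mathcal G_M$, for all large integers $M$, on which

$$|f(0)|\le A_M\sup_X|f|+\delta_M\|f\|_*\quad\text{for all }f\in PW(\Omega). \tag{13}$$

Here $A_M\ge1$ and $\delta_M$ are deterministic, and must satisfy

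$$\delta_M\to0,\qquad\sum_MA_{M+1}^2\,\mathbb P(\mathcal G_M^c)<\infty. \tag{14}$$

Choose concentric balls $\Omega\subset\Omega'\subset\Omega''$ with strictly increasing radii and $|\Omega''|<\theta_D$. Fix a real even Schwartz function $\chi$ with $\tilde\chi\ge0$ and $\chi(0)=1$, so that $|\chi|\le1$. Take its spectrum so small that multiplication by $\chi$ maps $PW(\Omega)$ into $PW(\Omega')$, and $PW(\Omega')$ into $PW(\Omega'')$. Note that $\|g\|_\infty\le\|g\|_2$ on these spaces. Below, $c$ and $C$ denote positive constants independent of $M$.

### 4.1 One dimension

Choose $q>1$ with $\frac\pi2|\Omega''|<y_q(\pi/2)$. This is possible because $y_1(\pi/2)=\frac\pi2\theta_1$. Let $v$ refer to an auxiliary SE model with $\ell^2=M$ and $\sigma^2=\exp(-\pi^2|\Omega''|^2M/2)$. Proposition 2 gives $\mathbb E(v/\sigma^2)^q=e^{o(M)}$.

For $f\in PW(\Omega)$, the spectrum of $f\chi$ lies in $\Omega'$. Hence

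$$\sigma^2\|f\chi\|_{\mathcal H}^2\le Ce^{-2aM}\|f\|_*^2,\qquad a=\tfrac{\pi^2}4\big(|\Omega''|^2-|\Omega'|^2\big)>0 .$$

Let $\mathcal G_M$ be the event that $v/\sigma^2\le e^{aM}$ and $\sum_j\chi(x_j)^2\le M^2$. Applying (3) to $f\chi$ gives (13), with $A_M=Me^{aM/2}$ and $\delta_M=Ce^{-aM/2}$.

Since $\sum_j\chi(x_j)^2$ has a finite exponential moment,

$$\mathbb P(\mathcal G_M^c)\le e^{-qaM+o(M)}+Ce^{-M^2}.$$

As $q>1$, condition (14) holds.

### 4.2 Two or more dimensions

Split $X$ into independent Poisson processes $X_1$ and $X_2$, where $X_1$ has density $\rho_1\in(|\Omega''|,1)$. The first will control all but a few directions in function space, and the second will control the rest.

*Step 1: almost surely, no non-zero $g\in PW(\Omega'')$ vanishes on $X_1$.*

Let $K$ be the reproducing kernel of $PW(\Omega'')$. For $\lambda>0$, let $C_{X_1}$ be the reproducing kernel for the squared norm $\|g\|_2^2+\lambda^{-1}\sum_{X_1}g(x_j)^2$. Then $v_\lambda(x)=C_{X_1}(x,x)$ is the posterior variance for covariance $K$ and noise variance $\lambda$. Almost surely $K(\cdot,0)$ has finite norm, and pairing it with $C_{X_1}(\cdot,0)$ gives

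$$|\Omega''|=v_\lambda(0)+\lambda^{-1}\sum_{X_1}C_{X_1}(x_j,0)K(x_j,0).$$

We use Mecke's formula [23], $\mathbb E\sum_jF(x_j,X_1)=\rho_1\int\mathbb EF(x,X_1\cup\{x\})\,dx$. Together with stationarity, it shows that the sum has expectation

$$\rho_1\,\mathbb E\int C_{X_1\cup\{0\}}(0,x)K(0,x)\,dx=\rho_1\,\mathbb E\,C_{X_1\cup\{0\}}(0,0)=\rho_1\,\mathbb E\frac{\lambda v_\lambda(0)}{\lambda+v_\lambda(0)} .$$

Both factors in the integral have $L^2$ norm at most one, which justifies the interchange. Since $v_\lambda\ge v_0$, letting $\lambda\to0$ gives

$$\mathbb P(v_0(0)>0)\le|\Omega''|/\rho_1<1 .$$

The existence of a non-zero $g$ vanishing on $X_1$ is a translation-invariant event, so it has probability zero or one. On that event $v_0>0$ almost everywhere, because $g$ is analytic. Probability one would thus force $\mathbb P(v_0(0)>0)=1$, a contradiction.

*Step 2: $X_1$ controls all but a small subspace.*

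Call a point $x$ *good* if, for all $g\in PW(\Omega'')$,

$$|g(x)|\le L\max_{x_j\in X_1,\ |x_j-x|\le L}|g(x_j)|+\frac{\|g\|_2}{2\|\chi\|_2}.$$

By Step 1 the functions $K(\cdot,x_j)$ span a dense subspace. So for any $\eta>0$ we can fix $L$ such that each point is good with probability at least $1-\eta$.

Let $Q$ be the centred ball of radius $M\ge L$, and let $Q_{\rm bad}$ be its set of points that are not good. Goodness depends only on the inputs within distance $L$. Tile space by cubes of side $2L$ and apply Hoeffding's inequality to each of the $2^D$ parity classes of cubes. This gives $|Q_{\rm bad}|\le2\eta|Q|$ with probability at least $1-Ce^{-cM^D}$.

On $PW(\Omega')$ define the bounded quadratic form

$$\mathcal E(g)=2L^2|Q|\sum_{X_1\cap2Q}g(x_j)^2+\int_{Q^c}g^2 .$$

Apply the definition of goodness to $g\chi(\cdot-x)$, square, and integrate over the good points of $Q$. The result is

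$$\tfrac12\|g\|_2^2\le\mathcal E(g)+\int_{Q_{\rm bad}}g^2 .$$

Let $W$ be the spectral subspace of $\mathcal E$ for the interval $[0,1/4]$. Every unit vector in $W$ has $\int_{Q_{\rm bad}}g^2\ge1/4$, while any orthonormal system in $PW(\Omega')$ has $\sum_ig_i(x)^2\le1$. Writing $g_W$ for the projection onto $W$, we obtain

$$\dim W\le4|Q_{\rm bad}|,\qquad\|g-g_W\|_2^2\le4\mathcal E(g). \tag{15}$$

*Step 3: $X_2$ controls $W$.*

This step follows the small-ball method [24]. Let $b$ be $2\pi$ times the radius of $\Omega'$. For a small $\varepsilon>0$, put $n=\lceil\varepsilon M\rceil$ and $r=n/(32eb)\le M$.

A unit vector $g\in W$ has $\int_{Q^c}g^2\le1/4$, so $|g(x_0)|\ge(2|Q|)^{-1/2}$ at some $x_0\in Q$. On any segment of length $r$ starting at $x_0$, the Taylor polynomial of degree $n-1$ has error at most $(br)^n/n!\le32^{-n}$. If $|g|\le32^{-n}$ on half of that segment, Remez's inequality would give $|g(x_0)|\le2\cdot4^{-n}$. This is false for large $M$.

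Integrating in polar coordinates, we see that $\{|g|>32^{-n}\}\cap2Q$ has volume at least $\kappa_D(r/2)^D$. It therefore fills at least a fraction $p=(\varepsilon/128eb)^D$ of $2Q$. Crucially, $p$ does not depend on $\eta$.

We use the following form of the epsilon-net theorem [25]. Suppose a family of sets, each of probability at least $p$, cuts out at most $\Pi$ subsets from any $2N$ points, where $N\ge8/p$. Then $N$ independent points hit every set of the family, except with probability at most $2\Pi\,2^{-pN/2}$.

Condition on $X_1$, and suppose $|Q_{\rm bad}|\le2\eta|Q|$. Except with probability $Ce^{-cM^D}$, the process $X_2$ supplies $N=\lceil(1-\rho_1)|2Q|/2\rceil$ independent uniform points in $2Q$. The sets $\{g>32^{-n}\}$, for $g\in W$, have VC dimension at most $\dim W+1\le d=\lceil9\eta|Q|\rceil$. By Sauer's lemma, $\Pi\le(2eN/d)^{2d}$ for our family of two-sided sets.

If $\eta$ is small enough in terms of $p$, the failure probability is at most $Ce^{-cM^D}$. Outside the failure event,

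$$\|g\|_2\le32^n\sup_X|g|\quad\text{for all }g\in W .$$

Let $\mathcal G_M$ be the event that this holds and that $2Q$ contains at most $2|2Q|$ inputs. Then $\mathbb P(\mathcal G_M^c)\le Ce^{-cM^D}$. On $\mathcal G_M$, decomposing $g=g_W+(g-g_W)$ and using (15) gives

$$\|g\|_2\le C\,32^{\varepsilon M}\Big(M^D\sup_X|g|+\|g\|_{L^2(Q^c)}\Big)\quad\text{for all }g\in PW(\Omega'). \tag{16}$$

*Step 4: localization.*

Define $c_0>0$ by $e^{-c_0}=\sup_{|x|\ge1}|\chi(x)|$. Choose $\varepsilon$ with $32^\varepsilon\le e^{c_0/2}$, then $\eta$, and then $L$.

For $f\in PW(\Omega)$, the function $g(x)=f(x)\chi(x/M)^M$ lies in $PW(\Omega')$. It satisfies $g(0)=f(0)$ and

$$\|g\|_{L^2(Q^c)}\le CM^{3D/2}e^{-c_0M}\|f\|_* .$$

For large $M$, (16) now gives (13) with $A_M=e^{c_0M}$ and $\delta_M=e^{-c_0M/4}$. Condition (14) holds because $\sum_Me^{2c_0M-cM^D}<\infty$. This is the only place where $D\ge2$ is used.

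### 4.3 Completing the proofs

Proof of Proposition 5: Take a lattice $\mathcal L$ so fine that every $f\in PW(\Omega)$ has a sampling expansion on $\mathcal L$ with a fixed Schwartz kernel. Then

$$\|f\|_*\le C_1\sup_{z\in\mathcal L}|f(z)|/(1+|z|)^D .$$

Choose $M_0$ such that $C_1\delta_M\le1/2$ for $M\ge M_0$. For $z\in\mathcal L$, let $M(z)$ be the first $M\ge M_0$ for which $\mathcal G_M$ holds with the origin moved to $z$. By stationarity and (14), the variables $A_{M(z)}$ have a common finite second moment. Set

$$V=2\sup_{z\in\mathcal L}\frac{A_{M(z)}}{(1+|z|)^D}.$$

Bounding the squared supremum by a sum shows that $\mathbb EV^2<\infty$.

Given $f\in PW(\Omega)$, let $z_*$ maximize $|f(z)|/(1+|z|)^D$ over $\mathcal L$. Then $|f(z)|\le|f(z_*)|(1+|z-z_*|)^D$ on $\mathcal L$. So (13), applied at $z_*$, gives $|f(z_*)|\le2A_{M(z_*)}\sup_X|f|$. Consequently

$$|f(0)|\le\frac{|f(z_*)|}{(1+|z_*|)^D}\le V\sup_X|f| .$$

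The sequences $(f(x_j))_j$ tend to zero. The Hahn–Banach theorem therefore gives weights with $\sum|h_j|\le V$ and $f(0)=\sum h_jf(x_j)$ for all $f\in PW(\Omega)$. Taking Fourier transforms completes the proof. □

Proof of the upper bound in (4): Let $0<r\le\theta^{1/D}s_N$ and $n=\lfloor\theta\rho/(\kappa_Dr^D)\rfloor\ge1$. By thinning, $X$ contains $n$ disjoint independent Poisson processes, each of density $\kappa_Dr^D/\theta$. Apply Proposition 5 to each after rescaling, and average the $n$ weight vectors. Equation (2) gives

$$v\le\Big(1+\frac1n\sum_iV_i\Big)^2T(r)+\frac{\sigma^2}{n^2}\sum_iV_i^2,$$

where each $V_i$ is distributed as $V$. Hence

$$\bar\epsilon\le C(\theta,D)\big[\sigma^2\kappa_Dr^D/\rho+T(r)\big]. \tag{17}$$

This bound needs no isotropy or monotonicity of $S$, and it holds trivially at $r=0$. Taking $r=\min(s_c,\theta^{1/D}s_N)$ and using (5) proves (4). □

Proof of Theorem 1: For the SE kernel, $\log T(r)\sim\log S(r)\sim-2\pi^2\ell^2r^2$ as $r\to\infty$. Also $\log\bar\epsilon_{\rm B}\sim\log(\sigma^2/\rho)$ as $\sigma^2/\rho\downarrow0$. For $D\ge2$, the result follows from (4) on letting $\theta\uparrow1$.

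For $D=1$, it is enough to consider sequences along which $-t^{-1}\log\sigma\to\tau\in[0,\infty]$. Suppose first that $\tau>0$. Proposition 2, monotonicity in $\sigma$ and continuity of $\Lambda_1$ give $\log\bar\epsilon\sim-t\Lambda_1(\tau)$. This is the stated formula, because $S(\gamma s_N)=S(0)e^{-2ty_1^2}$. If $\tau=0$, both sides of the formula are asymptotic to $\log(\sigma^2/\rho)$, the left side by (4). □

Proof of sharpness in Theorem 2: For $D\ge2$ and $\theta>1$, take the SE kernel with $\sigma=0$. Then $T(s_N)/T(\theta^{1/D}s_N)\to\infty$, so the upper bound in (4) would contradict the lower bound.

For $D=1$ and $\theta>4/\pi-1$, take the SE kernel with $\sigma^2/\rho=S(\theta s_N)$. The bracket in (4) is then $\exp[-\frac{\pi^2}2\theta^2t+o(t)]$. But $\gamma<\theta$ on an interval, so Theorem 1 makes $\bar\epsilon$ exponentially larger. □

## 5 Random Inputs and Regular Grids

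It was observed in [1] that the EK smoother does much better on a regular grid than on random inputs. We can now make the corresponding comparison for full GP regression. Let $\Delta_D$ be the greatest density of a lattice sphere packing in $\mathbb R^D$, so that $\Delta_D<1$ for $D\ge2$.

**Proposition 6** *Take the SE kernel with $\sigma=0$, and let $\rho\to\infty$. Define the efficiency of a design as the ratio $\log\bar\epsilon/\log S(s_N)$, with the error averaged over the test point. No stationary design has limiting efficiency above $1$.*

*(a) For $D=1$, the limiting efficiency is $1$ for the regular grid and $1-8/\pi^2$ for Poisson inputs.*

*(b) For $D\ge2$, it is $1$ for Poisson inputs and at most $\Delta_D^{2/D}$ for lattices.*

Proof: The general bound and the Poisson values follow from Proposition 1 and Theorem 1. For a lattice with dual $\mathcal L^*$, the aliasing formula [26] gives the error

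$$\int S(s)\Big[1-\frac{S(s)}{\sum_{\lambda\in\mathcal L^*}S(s-\lambda)}\Big]ds .$$

For $D=1$, bound the integrand by $\sum_{\lambda\ne0}S(s-\lambda)$ when $|s|<s_N$, and by $S(s)$ elsewhere. The error is then at most $2T(s_N)$, which proves (a).

For (b), let $\lambda$ be a shortest non-zero vector of $\mathcal L^*$. This lattice has covolume $\rho$, so $|\lambda|/2\le\Delta_D^{1/D}s_N$. The integrand is at least $\frac12\min\{S(s),S(s-\lambda)\}$. Integrating over the unit ball about $\lambda/2$ bounds the error below by $\frac12\kappa_DS(\Delta_D^{1/D}s_N+1)$. □

On the line, random inputs thus need $\pi/\sqrt{\pi^2-8}\approx2.30$ times the density of a grid to reach the same exponent. In higher dimensions a lattice needs at least $1/\Delta_D$ times the density of random inputs. This factor is about $1.10$ for $D=2$ and $1.35$ for $D=3$, and it grows exponentially with $D$. Specially constructed point sets are known to approach Landau's sampling density [27, 28]. Proposition 6 shows that, for $D\ge2$, independent points already achieve the corresponding exponent in average error.

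The loss on the line comes from rare datasets. We have $y_q\to\pi/2$ as $q\to0$, so Proposition 2 and Markov's inequality give

$$v\le\exp[-(\pi^2/2-o(1))\rho^2\ell^2]$$

with probability tending to one when $\sigma=0$. The average exceeds this typical bound by a factor $\exp[(4+o(1))\rho^2\ell^2]$.

## 6 Summary and Conclusion

We have found the range in which the equivalent kernel gives the order of the GP learning curve for random inputs, uniformly over kernels, densities and noise levels. It extends to the Nyquist volume in two or more dimensions, and to the fraction $4/\pi-1$ of it on the line. For the SE kernel we have also obtained the exponential rate beyond this range, down to zero noise. On the line it is a geometric mean of the spectrum plus noise, taken over frequencies between $(4/\pi-1)s_N$ and $s_N$.

The results concern a correctly specified model and a uniform input density. The constant in Theorem 2 is not explicit, the boundary case $\theta=\theta_D$ is not decided, and Theorem 1 does not determine subexponential factors. It would also be useful to know how these thresholds change when the learner's kernel differs from that of the target.
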